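# Private Signals, Feedback and Convention: When Inductive Deliberation Settles in Elementary Games

Claude

*Autonomous unpublished manuscript*

> Two neighbours may agree to drain a meadow, which they possess in common; because 'tis easy for them to know each others mind . . .
>
> David Hume, *A Treatise of Human Nature*, p. 538.

## Introduction

Hume's neighbours coordinate because each knows what the other is thinking. Vanderschraaf (1994) asks how agents who lack such knowledge can learn to coordinate. He treats a convention as a kind of correlated equilibrium (Aumann 1974), and his agents as *Dirichlet deliberators*, who record how the others have behaved after each signal and play a best reply. His model admits private signals, but his convergence results assume that everyone sees the same signal. Two questions remain: (1) *In which games do deliberators settle down, whatever private signals they receive?* (2) *Which arrangements of private signals are harmless to agents who agree about which outcomes are better?*

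I answer the first question for all finite *elementary* games (Myerson 1997), with any number of players and no genericity assumption on payoffs. These are the games in which some strict correlated equilibrium uses every strategy. They include every game in which each strategy belongs to a strict Nash equilibrium. The answer is a *reciprocity criterion* on the feedback loops among the players' choices (Theorem 2.3).

If the criterion holds, then under every finite information structure and from all priors, deliberators almost surely settle on a correlated equilibrium. For this I break symmetries in two ways: deliberators review their strategies at random times, and each keeps an arbitrarily small weight on a fixed generic belief. If the criterion fails, then some information structure contains a *trap*. Deliberators with suitable firmly held priors then never settle, with probability as near one as we please, whether or not they use these devices. The signals never affect payoffs. One consequence is that a Battle of the Sexes with three or more options can be trapped unless the two players' payoffs are proportional.

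The second question also has an exact answer (Theorem 5.2). First merge signals that differ only by independent private noise. An information structure is then free of traps, in all games whose players rank the outcomes alike, if and only if at most one player is uncertain at each state. For two players, this says that their signals are independent given what is common knowledge.

Earlier work gives sufficient conditions for convergence, such as identical interests (Monderer and Shapley 1996a) and, for smoothed replies, complementarities (Hofbauer and Sandholm 2002, Benaïm and Faure 2012). It also gives games in which learning cycles (Shapley 1964, Jordan 1993, Foster and Young 1998) and tests for the stability of a given cycle (Biggar and Papadimitriou 2026). I know of no published necessary and sufficient condition for either question.

Vanderschraaf's conventions must also be public and satisfy his public intentions criterion. My negative results exclude them. My convergence result delivers a correlated equilibrium, which need not have these further properties.

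## §1. Deliberation With Private Signals

A game has $n\ge2$ players, finite strategy sets $S_i$ with at least two elements, and payoffs $u_i$. A *belief* of player $i$ is a distribution $p\in\Delta(S_{-i})$, and $BR(p)$ is her set of best replies to it. I write $[s]$ for the point mass at $s$. The game is *elementary* if there is a $\mu\in\Delta(S)$ under which every strategy $a$ of every player has positive probability and is the unique best reply to $\mu(\cdot\mid a)$.

**Definition 1.1.** An *information structure* is a finite set $\Omega$, a strictly positive probability $P$ on it, and a partition of $\Omega$ for each player. A *signal* $\theta$ is a cell of a specified player's partition. A *plan* $f$ assigns to each signal a strategy of its owner. Let $Q_\theta(f)$ be the distribution of the owner's opponents' strategies under $f$, conditional on $\theta$. The plan is a *correlated equilibrium* if $f(\theta)\in BR(Q_\theta(f))$ for all $\theta$. □

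States $\omega_0,\omega_1,\dots$ are drawn independently from $P$. At round $t$ the players follow a plan $f_t$ and observe the resulting strategy combination $s^t$. Each signal has a prior $p^0_\theta$ and a weight $\lambda_\theta>0$. If a signal $\theta$ of player $i$ has occurred $n^t_\theta$ times before round $t$, the conditional Dirichlet rule gives

$$p^t_\theta=\frac{\lambda_\theta p^0_\theta+\sum_{m<t,\ \omega_m\in\theta}[s^m_{-i}]}{\lambda_\theta+n^t_\theta}.$$

**Definition 1.2.** Fix $\rho\in(0,1]$, $\eta\in[0,1)$, and a belief $r_\theta$ for each signal, called its *prejudice*. The *working belief* at $\theta$ is

$$\tilde p^t_\theta=(1-\eta)p^t_\theta+\eta r_\theta .$$

All signals are *reviewed* at round 0. At each later round, each is reviewed independently with probability $\rho$. A reviewed signal is assigned a best reply to its working belief, and the others keep their strategies. The deliberators *settle* on $f$ if $f_t=f$ for all large $t$. □

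Vanderschraaf's conditional Dirichlet deliberators are the case $\rho=1$, $\eta=0$. As he shows, they can miscoordinate forever even in Battle of the Sexes, so some way of breaking symmetry is needed. Random review is the familiar device of inertia (Marden, Arslan and Shamma 2009). The next definition describes a failure that small adjustments of this sort cannot repair.

**Definition 1.3.** An *$\varepsilon$-path* is a continuous curve of belief profiles $q(\tau)$, $\tau\ge0$, satisfying

$$\dot q=Q(f(\tau))-q. \tag{1.1}$$

Here $f(\tau)$ is a right-continuous choice of plans with finitely many changes in bounded time, and each signal's strategy earns within $\varepsilon$ of the best payoff against $q_\theta(\tau)$. A pair $(q^0,\varepsilon)$ with $\varepsilon>0$ is a *trap* if the plan changes infinitely often on every $\varepsilon$-path from $q^0$. The trap is *cyclic* if, in addition, no such path converges. □

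For $\lambda>0$ put $\tau_t=\log(1+t/\lambda)$. The *mean path* of a run of deliberation solves (1.1) from $p^0$, with plan $f_t$ on $[\tau_t,\tau_{t+1})$. Let $d_t$ be the largest distance, over all $\theta$ and all $\tau\in[\tau_t,\tau_{t+1}]$, from $q_\theta(\tau)$ to $p^t_\theta$ or to the value of $p_\theta$ at its last review.

**Lemma 1.1.** Almost surely $d_t\to0$. If $\lambda_\theta=\lambda P(\theta)$ for all $\theta$, then $\sup_t d_t\to0$ in probability as $\lambda\to\infty$.

PROOF. Integration gives

$$q(\tau_t)=\frac{\lambda p^0+\sum_{m<t}Q(f_m)}{\lambda+t}.$$

The sum in the numerator of $p^t_\theta$ differs from $P(\theta)\sum_{m<t}Q_\theta(f_m)$ by a martingale with bounded increments, and so does $n^t_\theta$ from $P(\theta)t$. Fix a small $\gamma>0$. By Azuma's inequality, the probability that either error exceeds $\gamma(\lambda+t)$ is exponentially small in $\lambda+t$. So is the probability that the last review was more than $\gamma(\lambda+t)$ rounds ago. These bounds are summable in $t$, and their sum vanishes as $\lambda\to\infty$. Since $q$ moves by $O(1/(\lambda+t))$ per round, both claims follow. □

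**Proposition 1.2.** Let $(q^0,\varepsilon)$ be a trap. Suppose that $\eta$ and $\|p^0-q^0\|$ are small enough and that $\lambda_\theta=\lambda P(\theta)$. Then for every $\rho$ and $r$, the probability of settling tends to zero as $\lambda\to\infty$. If the trap is cyclic, so does the probability that beliefs converge.

PROOF. Solve (1.1) from $q^0$ using the plans of the run. The solution differs from the mean path by $e^{-\tau}(q^0-p^0)$. By Lemma 1.1 it is an $\varepsilon$-path with probability tending to one, and its distance from the actual beliefs tends to zero almost surely. □

## §2. The Reciprocity Criterion

Suppose that Ann and Bea want to meet, and disagree about three possible places.

**Figure 1. Battle of the Sexes With Three Options**

| Ann \ Bea | 1 | 2 | 3 |
|---|---|---|---|
| **1** | (3,1) | (0,0) | (0,0) |
| **2** | (0,0) | (2,2) | (0,0) |
| **3** | (0,0) | (0,0) | (1,3) |

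At one signal Ann may hesitate between places 1 and 2. Her decision affects Bea at a signal where Bea hesitates between 2 and 3. That decision affects Ann at another signal, and so on. Such a chain can return to its starting point and undo the first decision. What matters is whether influence around the chain is equally strong in both directions.

Throughout §§2–4 the game is elementary.

**Definition 2.1.** A *switch* of player $i$ is a pair of her strategies that equals $BR(p)$ for some belief $p$ of full support. For a switch $e$, oriented from $e^-$ to $e^+$, put

$$D_e(p)=u_i(e^+,p)-u_i(e^-,p).$$

A *link* consists of switches $e,g$ of different players and a strategy combination $s$ of the remaining players. The *effect* of $g$ on $e$ along the link is

$$\alpha(e,g\mid s)=D_e(g^+,s)-D_e(g^-,s).$$

The link is *opposed* if $\alpha(e,g\mid s)\,\alpha(g,e\mid s)<0$.

A *loop* is a sequence of switches $e_0,e_1,\dots,e_L=e_0$, repetitions allowed, with a link joining each to the next. Along the $k$th link, let $F_k$ be the effect of $e_{k-1}$ on $e_k$ and $B_k$ the effect of $e_k$ on $e_{k-1}$. The *forward* and *backward products* are $F=\prod F_k$ and $B=\prod B_k$. They do not depend on orientations. □

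The reciprocity criterion is this:

**RC** No link is opposed, and every loop with $F<0$ has $B=F$.

The first lemma shows that switches account for all changes of best reply.

**Lemma 2.1.** Let $O\subseteq\Delta(S_{-i})$ be convex and relatively open. Let $p,p'\in O$, $a\in BR(p)$ and $a'\in BR(p')$. There is a path of switches from $a$ to $a'$ such that each switch $e$ on it is the best reply set at some point of $O$ and, oriented along the path, satisfies $D_e(p)\le0\le D_e(p')$.

PROOF. Every strategy is the unique best reply to some belief. Hence any best reply at a point is the unique best reply at points arbitrarily near it, and the ties between two strategies lie on a hyperplane. Perturb $p$ and $p'$ to beliefs of full support, off these hyperplanes, at which $a$ and $a'$ are the unique best replies. Arrange that no point of the joining segment lies on two distinct hyperplanes.

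Near a point of the segment with several best replies, the best reply is constant on each side of the hyperplane. So that point has exactly two best replies. They form a switch, and $D_e$ changes there from negative to positive. There are finitely many possible paths, so the claim follows on letting the perturbation vanish. □

In particular, switches connect $S_i$. Taking $O$ small shows that they also connect each set $BR(p)$ internally.

Say that $g$ *influences* $e$ if $\alpha(e,g\mid s)\ne0$ for some $s$. A *block* is a strongly connected component of this relation. A block is *monotone* if its switches can be oriented so that all effects within it are nonnegative. It is *reciprocal* if there are numbers $c(e)>0$ such that every link within it satisfies

$$c(e)\,\alpha(e,g\mid s)=c(g)\,\alpha(g,e\mid s). \tag{2.1}$$

**Lemma 2.2.** RC holds if and only if every block is monotone or reciprocal.

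PROOF. An opposed link, or a loop with $F\neq0$, lies within one block. Neither kind of block has an opposed link. In a monotone block $F\ge0$, and in a reciprocal block $F=B$. This proves sufficiency.

Assume RC. If a block has no loop with $F<0$, fix an oriented switch $e_0$ in it. Orient each $e$ so that a walk of nonzero effects from $e_0$ to $e$ has positive product. Appending a return walk shows that all such walks agree. Every nonzero effect in the block is now positive.

Otherwise let $\Lambda$ be a loop in the block with $F<0$, passing through $e_0$. Let $\Lambda'$ be any loop through $e_0$ with $F'\ne0$. Applying RC to $\Lambda$ and to $\Lambda\Lambda'\Lambda'$ gives $B'^2=F'^2$. Since no link is opposed, every ratio $B'_k/F'_k$ is positive, and $B'=F'$. Every nonzero effect in the block lies on such a loop. So the product of the ratios $B_k/F_k$ along a walk of nonzero effects from $e_0$ to $e$ depends only on $e$, and it defines $c(e)$ satisfying (2.1). □

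These are the standard arguments for balance in signed graphs and for Kolmogorov's reversibility criterion. Bayer, Kozics and Szőke (2022) use a related rescaling for public goods games on directed networks.

**Theorem 2.3.** For an elementary game, the following are equivalent.

(i) RC holds.

(ii) For every information structure there is an $\eta_0>0$ with this property: for all priors and weights, all $\rho\in(0,1)$, all $\eta\in(0,\eta_0)$ and almost every $r$, the deliberators almost surely settle on a correlated equilibrium.

(iii) No information structure has a trap.

Moreover, if RC fails and no link is opposed, some information structure has a cyclic trap.

Proposition 1.2 shows that (ii) implies (iii). I construct the traps in §3, and prove that (i) implies (ii) in §4.

## §3. Knowledge Asymmetries That Prevent Convention

Signals can be viewed as sites in a network (Morris 1997). The next lemma shows that in an elementary game, any network of switches can be built from information alone.

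**Lemma 3.1.** Take finitely many nodes $k$, each carrying an oriented switch $e_k$, and join some pairs by links with weights $w>0$. Let $M_{kl}$ be the sum of $w\,\alpha(e_k,e_l\mid s)$ over the links joining $k$ and $l$. For any vector $y^0$ and any $\xi>0$, there are an information structure, a profile $q^0$, an $\varepsilon>0$ and linear functions $y_k$ of $q$ such that, on every $\varepsilon$-path from $q^0$,

$$y(0)=y^0,\qquad \dot y=Mx-y .$$

Here $x_k=\pm1$ is determined by the plan, and $x_k=\operatorname{sgn}y_k$ whenever $|y_k|>\xi$.

PROOF. Each node is a signal for the owner of its switch. Each player also has an *anchor* signal for each of her strategies. Choose beliefs $p_k$ of full support whose best reply sets are the $e_k$. States are profiles of signals, with probabilities proportional to the following masses.

(a) A link $(k,l,s)$ puts mass $w$ on the profile consisting of $k$, $l$ and the anchors of $s$.

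(b) A node $k$ of player $i$ puts mass $m_k(s_{-i})$ on the profile consisting of $k$ and the anchors of $s_{-i}$, where

$$m_k=Rp_k-\sum_{\text{links }(k,l,s)}\frac w2\big([e_l^+,s]+[e_l^-,s]\big).$$

This is positive for large $R$.

(c) The profile of anchors of $s\in S$ has mass $R'\mu(s)$, where $\mu$ witnesses that the game is elementary.

Call a plan *admissible* if each anchor plays its own strategy and each node plays $e_k^+$ or $e_k^-$, coded as $x_k=1$ or $-1$. For such a plan,

$$Q_k(f)=p_k+\frac1{2R}\sum_{\text{links }(k,l,s)}w\,x_l\big([e_l^+,s]-[e_l^-,s]\big). \tag{3.1}$$

Put $y_k=2R\,D_{e_k}(q_k)$. Choose $q^0_k=p_k+O(1/R)$ giving $y^0_k$, and start the anchor of $a$ at $\mu(\cdot\mid a)$.

Fix closed balls around the beliefs $p_k$ and $\mu(\cdot\mid a)$ on which each inadmissible strategy falls short of the best payoff by at least some $\gamma>0$. Take $R$ large and then $R'$ large. The balls then contain $q^0$, and also $Q(f)$ for every admissible $f$.

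Let $\varepsilon<\min\{\gamma,\xi/(2R)\}$. By convexity, and induction over the changes of plan, an $\varepsilon$-path stays in the balls and uses only admissible plans. Equation (3.1) gives $\dot y=Mx-y$. If $|y_k|>\xi$, the wrong end of $e_k$ loses more than $\varepsilon$. □

Rings with negative feedback are classical oscillators (Glass and Pasternack 1978, Jordan 1993). I need a version that tolerates backward influence almost as strong as the forward influence.

**Lemma 3.2.** Let $0<d\le1$, $\xi=d^2/100$ and $L\ge2+1/\xi$. Suppose that

$$\dot y_k=x_{k-1}+\beta_kx_{k+1}-y_k,\qquad |\beta_k|\le1-d,$$

with the conventions $y_{k+L}=-y_k$, $x_{k+L}=-x_k$ and $\beta_{k+L}=\beta_k$. Suppose that $x_k\in[-1,1]$ is piecewise constant and equals $\operatorname{sgn}y_k$ whenever $|y_k|>\xi$. If initially $y_1=\dots=y_L=-d/2$, then no $y_k$ converges.

PROOF. Always $|y_k|\le2$ and $|\dot y_k|\le4$. If $x_{k-1}=-1$ and $y_k\ge-d/2$, then $\dot y_k\le-d/2$. The symmetric statement holds with signs reversed.

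Put $z_m=\min\{d/2,\ 2\xi+(L-m)d\xi/2\}$, so that $z_2=d/2$ and $z_L=2\xi$. Consider the condition

$$(H_k)\qquad y_{k+1}\le-2\xi,\qquad y_{k+m}\le-z_m\quad(2\le m\le L).$$

Initially $(H_0)$ holds. Starting from $(H_k)$, run until $y_{k+1}=2\xi$. As long as $y_{k+2},\dots,y_{k+L}$ stay below $-\xi$, three things hold.

- Since $x_k=1$, the variable $y_{k+1}$ rises at rate at least $d/2$.
- Each of $y_{k+3},\dots,y_{k+L}$ falls at rate at least $d/2$ until it is at most $-d/2$, and then stays at most $-d/2$.
- The variable $y_{k+2}$ stays at most $-d/2$ until $y_{k+1}$ reaches $-\xi$. The stage ends within a further time $6\xi/d$, so $y_{k+2}\le-d/2+24\xi/d\le-2\xi$ throughout.

Thus the proviso never fails, and the stage ends. It lasts at least $\xi$, because $y_{k+1}$ travels at least $4\xi$. Hence $(H_{k+1})$ holds at its end. As $(H_k)$ gives $y_k\ge2\xi$ and $(H_{k+L})$ gives $y_k\le-2\xi$, the claim follows. □

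**Proposition 3.3.** If RC fails, some information structure has a trap. If it fails with no opposed link, the trap can be taken cyclic.

PROOF. Suppose that a link is opposed, with effects $\alpha$ and $\alpha'$. Apply Lemma 3.1 to this one link, with $w=1$ and $\xi<\min\{|\alpha|,|\alpha'|\}$. An eventually constant plan would have $x_1=\operatorname{sgn}(\alpha)x_2$ and $x_2=\operatorname{sgn}(\alpha')x_1$, which is impossible.

Otherwise some loop has $F<0$, $B\le0$ and $B\ne F$. Reversing it if necessary, assume $|B|<|F|$. Choose $b_k>|B_k|$ with $\prod b_k=|F|$. The recursion $w_{k+1}=w_k|F_k|/b_{k+1}$ defines positive weights consistently around the loop, and for some $d\in(0,1]$,

$$w_{k+1}|B_{k+1}|\le(1-d)\,w_k|F_k|\quad\text{for all }k.$$

Repeat the loop an odd number of times, until its length $L$ is as large as Lemma 3.2 requires. Give each occurrence of a switch its own node. The forward product is still negative, so the nodes can be oriented to make $F_1<0$ and $F_2,\dots,F_L>0$. After $y_k$ is divided by $w_k|F_k|$, Lemma 3.1 realizes the system of Lemma 3.2. □

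## §4. The Emergence of Correlated Equilibrium

Assume RC. Fix the information structure, the priors, the weights, and $\rho,\eta\in(0,1)$. Write

$$\tilde Q_\theta(f)=(1-\eta)Q_\theta(f)+\eta r_\theta,\qquad y^t_{\theta,e}=D_e(\tilde p^t_\theta),$$

where $e$ is a switch of the owner of $\theta$. I call $y_{\theta,e}$ a *coordinate*.

The possible values of $p^t_\theta$ and $Q_\theta(f)$ form a countable set. So almost every $r$ satisfies:

**(G)** No integer combination of a player's functions $D_e$ and $c(e)D_e$ vanishes at one of her possible working beliefs, or at one of her $\tilde Q_\theta(f)$, unless it vanishes identically.

Here $c(e)$ comes from (2.1) in reciprocal blocks and is 1 elsewhere. Under (G), working beliefs produce no ties.

A set $U$ of switches is *closed* if no switch outside it influences a switch inside it. It is *quiet* on a run if the sign of every coordinate $y_{\theta,e}$ with $e\in U$ is eventually constant. Write $a\sim_U b$ if a path of switches outside $U$ joins $a$ to $b$, and extend this relation to plans signal by signal. Two facts will be used repeatedly.

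**(4.1)** If two beliefs without ties give the same sign to every $D_e$ with $e\in U$, their best replies are $\sim_U$-equivalent. This follows from Lemma 2.1.

**(4.2)** If only switches in $U$ influence $e$, then $\sim_U$-equivalent plans give $D_e$ the same value at every state. To see this, change the opponents' strategies one switch at a time.

By (4.1), if $U$ is quiet then the plans almost surely end in one $\sim_U$-class. For closed $U$ the converse also holds almost surely: by (4.2), Lemma 1.1 and (G), the coordinates of $U$ then have nonzero limits.

In the next two lemmas, $K$ is a block disjoint from $U$, both $U$ and $U\cup K$ are closed, and $U$ is almost surely quiet for almost every $r$.

**Lemma 4.1.** If $K$ is monotone, then $U\cup K$ is almost surely quiet for almost every $r$.

PROOF. If $K$ is a single switch, only $U$ influences it, and its coordinates have nonzero limits by (4.2) and (G). Otherwise orient $K$ so that its effects are nonnegative. For each player $i$ let

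$$v_i=\sum_{g,s}\big([g^+,s]-[g^-,s]\big),$$

where $g$ runs over the other players' switches in $K$ and $s$ over the remaining players' strategy combinations. For her switches, $D_e(v_i)>0$ if $e\in K$, and $D_e(v_i)=0$ if $e\in U$.

Consider a line of prejudices $r+\delta v$, where each signal moves along its owner's $v_i$. Call $\delta$ *good* if it gives valid beliefs for which (G) holds and $U$ is almost surely quiet. By Fubini's theorem, it suffices to prove the conclusion for all but countably many good $\delta$.

*Step 1: comparison at equal times.* Run the process at good values $\delta<\delta'$, with the same states and reviews. Put $\gamma=\eta(\delta'-\delta)\min_{e\in K}D_e(v_i)>0$, where $i$ owns $e$. Write $a\preceq b$ if a path from $a$ to $b$ avoids $U$ and crosses switches of $K$ only in the positive direction. If $f\preceq f'$ at every signal, then at every state each $D_e$ with $e\in U$ is the same under both plans, and each $D_e$ with $e\in K$ is weakly larger under $f'$.

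Lemma 2.1 and induction on $t$ now give three conclusions. The coordinates of $U$ agree in the two runs. Those of $K$ are larger in the second run. And $f_t\preceq f'_t$.

*Step 2: comparison at different times.* Let $z(\tau)$ and $z'(\tau)$ be the vectors of $K$-coordinates computed with the mean paths in place of $p^t$. Then

$$\dot z=A(f(\tau))-z,\qquad \dot z'=A(f'(\tau))+h-z',$$

where $A$ is nondecreasing for $\preceq$ and $h=z'(0)-z(0)\ge\gamma$. Vector inequalities are read in every coordinate. By Step 1, $z'(\tau)-z(\tau)\ge\gamma$. Since $U$ is quiet, Lemmas 1.1 and 2.1 almost surely give a $T$ such that

$$\sigma,\tau\ge T\ \text{ and }\ z'(\sigma)-z(\tau)\ge\gamma/8\quad\Longrightarrow\quad f(\tau)\preceq f'(\sigma). \tag{4.3}$$

Choose $\tau_1\ge T$ with $z(\tau_1)$ within $\gamma/8$ of a limit point of $z$, in the maximum norm. Given any $\tau^*\ge\tau_1$, choose $\tau_2\ge\tau^*+2$ with $z(\tau_2)$ within $\gamma/8$ of the same point. I compare the second run with an endless replay of this piece of the first.

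Let $C>0$ bound $\|\dot z\|_\infty$. Take a speed $\kappa$ with $|\kappa-1|\le\min\{1/2,\gamma/(4C)\}$, and set

$$\pi(s)=\tau_1+\big(\kappa s \bmod(\tau_2-\tau_1)\big),\qquad G(s)=z'(\tau_1+s)-z(\pi(s)).$$

While $G\ge\gamma/8$, implication (4.3) gives $\dot G\ge3\gamma/4-G$ within each pass. A pass lasts longer than $\log2$. So a pass that starts with $G\ge\gamma/4$ keeps this bound and ends with $G\ge\gamma/2$. The jump to the next pass costs at most $\gamma/4$. Hence $G\ge\gamma/4$ forever.

For every large $s$, some permitted $\kappa$ has $\pi(s)=\tau^*$. Thus $\liminf z'\ge z(\tau^*)+\gamma/4$. Since $\tau^*\ge\tau_1$ was arbitrary,

$$\liminf z'\ge\limsup z+\gamma/4. \tag{4.4}$$

*Step 3: counting failures.* Couple any finite set of good values. By (4.4) and Lemma 1.1, almost surely each $K$-coordinate changes sign infinitely often for at most one of them. Their failure probabilities therefore sum to at most the number of coordinates. So only countably many good values have positive failure probability. □

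**Lemma 4.2.** If $K$ is reciprocal, then $U\cup K$ is almost surely quiet for almost every $r$.

PROOF. Fix $r$ for which (G) holds and $U$ is almost surely quiet. Fix a $\sim_U$-class $\mathcal C$ in which the plans end with positive probability. On that event, $\tilde p^t_\theta$ approaches the convex hull $\Sigma_\theta$ of $\{\tilde Q_\theta(f):f\in\mathcal C\}$.

*Step 1: auxiliary payoffs.* For an oriented switch $e\notin U$, put $\chi_e=c(e)D_e$ if $e\in K$, and $\chi_e=0$ otherwise. For a cycle $Z$ of one player's switches outside $U$, let $\psi_Z=\sum_{e\in Z}\chi_e$.

An opponent's move across a switch $g\notin U$ leaves $\psi_Z$ unchanged. If $g\notin K$, this is because $U\cup K$ is closed. If $g\in K$, closedness and (2.1) give

$$\sum_{e\in Z\cap K}c(e)\,\alpha(e,g\mid s)=c(g)\sum_{e\in Z}\alpha(g,e\mid s)=0,$$

since the last sum telescopes. So each $\psi_Z$ is constant on $\Sigma_\theta$, as is each $D_e$ with $e\in U$. By (G), there is a convex relatively open neighborhood $O_\theta$ of $\Sigma_\theta$ on which none of these finitely many functions has a zero, unless it vanishes identically.

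Let $A_\theta$ be the set of strategies optimal somewhere in $O_\theta$. Call a switch *active* if both its ends are optimal at a common point of $O_\theta$. Active switches lie outside $U$, and they connect $A_\theta$ by Lemma 2.1. Hence $\prod A_\theta\subseteq\mathcal C$.

If $a,b\in BR(p)$ with $p\in O_\theta$, let $\chi(a,b)$ be the sum of the $\chi_e$ along a path from $a$ to $b$ within $BR(p)$. The path does not matter, since a cycle there has $\psi_Z(p)=0$ and hence $\psi_Z\equiv0$. The point $p$ does not matter either, since $BR(p')\subseteq BR(p)$ for $p'$ near $p$, and the eligible points form a convex set. Moreover $\chi(a,b)+\chi(b,c)=\chi(a,c)$ when all three strategies are optimal at one point.

Thus $\chi$ is a 1-cocycle on the nerve of the cover of $O_\theta$ by best reply regions. The nerve of finitely many compact convex sets with convex union is contractible (Borsuk 1948). This applies after intersecting with a polytope in $O_\theta$ that meets every nonempty intersection of regions. So $\chi$ is a coboundary: there are linear functions $V_\theta(a,\cdot)$, $a\in A_\theta$, with

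$$V_\theta(e^+,\cdot)-V_\theta(e^-,\cdot)=\chi_e\quad\text{for every active }e.$$

Call $a$ and $b$ *alike* if $V_\theta(a,\cdot)=V_\theta(b,\cdot)$. Let $a$ be the best reply to a belief $p\in O_\theta$ without ties, and let $b\in A_\theta$. Lemma 2.1 gives a path of active switches from $a$ to $b$ on which every $D_e(p)<0$. Therefore $a$ maximizes $V_\theta(\cdot,p)$. If $b$ is alike to $a$, the path must avoid $K$. Every $a\in A_\theta$ is the best reply to such a belief, so alike strategies are $\sim_{U\cup K}$-equivalent.

*Step 2: a potential.* Treat the signals as players with strategy sets $A_\theta$ and payoffs $P(\theta)V_\theta(f(\theta),\tilde Q_\theta(f))$. A finite game has an exact potential if any two players always have equal mixed second differences (Monderer and Shapley 1996b). It suffices to check active switches $e$ at $\theta$ and $g$ at $\theta'$.

Both differences vanish unless the signals have different owners and $e,g\in K$. In that case the difference for $\theta$ is

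$$(1-\eta)\sum_{\omega\in\theta\cap\theta'}P(\omega)\,c(e)\,\alpha(e,g\mid s(\omega)),$$

where $s(\omega)$ lists the remaining players' strategies. By (2.1) this equals the difference for $\theta'$. So there is a potential, and moves between alike strategies leave it unchanged.

*Step 3: a favorable order of reviews.* Start at a round where all signals have occurred many times and all working beliefs are close to the sets $\Sigma_\theta$. Consider a controlled process, stopped if a working belief leaves $O_\theta$. At the starting round, review every signal. Call a later round *critical* if some signal's best reply is not alike to its current strategy. At a critical round, if some signal would raise the potential by adopting its best reply, review exactly one such signal. Otherwise review none. Leave the other rounds uncontrolled.

Each review that raises the potential starts a new *phase*, so there are at most $\prod|A_\theta|$ phases. Within a phase, with current plan $f$, consider

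$$X^t_{\theta,a}=(\lambda_\theta+n^t_\theta)\big(V_\theta(a,\tilde p^t_\theta)-V_\theta(f(\theta),\tilde p^t_\theta)\big).$$

Its increments are bounded by a constant $C$. Their conditional mean is the gain in potential from changing $f(\theta)$ to $a$, which by (4.2) is constant during the phase. By (G), its absolute value is at least some fixed $\gamma>0$, unless $a$ is alike to $f(\theta)$, in which case $X_{\theta,a}=0$.

By Azuma's inequality, there is a constant $H$ for which the following has probability at least $3/4$: in every phase and for every $m$, each $X$ deviates from its drift by at most $H+\gamma m/2$ after $m$ rounds.

Suppose this happens, and suppose every $X$ is at most $R\geq0$ at the start of a phase. At a critical round that does not start a new phase, some best reply has positive $X$ and negative drift. This requires $m\le2(R+H)/\gamma$. At every round of the phase after its first, each signal's largest $X$ belongs to its best reply, whose drift is nonpositive. So every $X$ is at most $R+H$ during the phase, and at most $R+H+C$ at the start of the next. Initially $R=0$. The number of controlled rounds is therefore at most a constant $J$, independent of the starting history.

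While the plans lie in $\mathcal C$, each working belief is an average of its starting value and points of $\Sigma_\theta$, plus a martingale error divided by $\lambda_\theta+n^t_\theta$. Apply Azuma's inequality along the occurrences of $\theta$. If the starting counts are large enough and the starting beliefs close enough, the process is never stopped, with probability at least $3/4$.

The actual reviews match the control at a controlled round with probability at least $\rho_0=\min\{\rho,1-\rho\}^{N}$, where $N$ is the number of signals. So with conditional probability at least $\rho_0^J/2$, the actual process stays in the sets $O_\theta$ and has finitely many critical rounds. Its plans then end in one $\sim_{U\cup K}$-class, and $U\cup K$ is quiet.

On the event that the plans end in $\mathcal C$, this lower bound holds at all late rounds. By Lévy's zero-one law, $U\cup K$ is almost surely quiet on that event. There are finitely many classes. □

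PROOF OF THEOREM 2.3. Only the implication from (i) to (ii) remains. Order the blocks so that every initial union is closed, and apply Lemmas 2.2, 4.1 and 4.2, starting from $U=\emptyset$. For almost every $r$, the set of all switches is almost surely quiet. The deliberators then settle on a plan $f$, with $f(\theta)\in BR(\tilde Q_\theta(f))$ for all $\theta$. There are finitely many plans, so for $\eta$ below a bound depending only on the game and the information structure, such a plan is a correlated equilibrium. □

Lemma 4.1 is in the spirit of Hirsch's (1985) comparison of monotone trajectories. Step 3 of Lemma 4.2 adapts the improvement principle of Monderer and Sela (1997) and the inertia argument of Marden, Arslan and Shamma (2009).

In almost every game all effects are nonzero, so the switches form one block. The criterion then has a familiar meaning.

**Corollary 4.3.** An elementary game with one block satisfies RC if and only if the block is monotone or the game has the same best replies, at all beliefs, as a game with identical payoffs.

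PROOF. If the block is reciprocal, the construction in Step 1 of Lemma 4.2 applies with $U=\emptyset$ on the whole simplex, where each $\psi_Z$ is constant. It gives payoffs $V_i$ whose difference across each switch is $c(e)D_e$. By Lemma 2.1 they have the same best replies as $u_i$. By (2.1) they have an exact potential, which serves as the common payoff.

Conversely, suppose a common payoff has the same best replies. Its difference across a switch $e$ has the sign of $D_e$ near a full support belief with best reply set $e$. It is therefore $c(e)D_e$ for some $c(e)>0$, and (2.1) follows. Now apply Lemma 2.2. □

A monotone block is a form of strategic complementarity, required only between strategies that compete at some belief. The second alternative is the best response equivalence studied by Morris and Ui (2004).

**Corollary 4.4.** Let two players choose among $m\ge3$ options. They receive $(a_k,b_k)$, both positive, if both choose $k$, and zero otherwise. If $a$ and $b$ are proportional, conclusion (ii) of Theorem 2.3 holds. If not, some information structure has a cyclic trap.

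PROOF. Every pair of options is a switch. Up to a common sign, a link's two effects are $a_j+a_k$ and $b_j+b_k$ if both pairs are $\{j,k\}$. They are $a_k$ and $b_k$ if the pairs share only $k$, and zero if the pairs are disjoint. So there is one block and no opposed link. Proportional payoffs make the block reciprocal.

Orient three pairs as $12$, $23$, $31$ for both players. The loop through Ann's $12$, Bea's $23$, Ann's $31$ and Bea's $12$ has three negative forward effects and one positive one. So the block is not monotone. If it is reciprocal, (2.1) gives

$$\frac{a_j+a_k}{b_j+b_k}\cdot\frac{a_j+a_l}{b_j+b_l}=\Big(\frac{a_j}{b_j}\Big)^2$$

for all distinct $j,k,l$. Choosing $j$ to maximize $a_j/b_j$ forces all these ratios to be equal. □

## §5. Harmless Knowledge Asymmetries

I now fix the information structure and vary the game, which need not be elementary. A game has a *common ranking* if $u_i(s)>u_i(s')$ is equivalent to $u_j(s)>u_j(s')$ for all $i,j,s,s'$. Its players can disagree only about risks.

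**Definition 5.1.** Two signals of a player are *twins* if they give the same conditional distribution over the other players' signals. A class of twins is a *label*. Let $\bar P$ be the distribution of label profiles $\ell$. Player $i$ is *uncertain* at $\ell\in\operatorname{supp}\bar P$ if $\ell_i$ also occurs in another profile of the support. □

The ratio $P(\theta_1,\dots,\theta_n)/\prod P(\theta_i)$ is unchanged when a signal is replaced by a twin. Hence

$$P(\theta_1,\dots,\theta_n)=\bar P(\ell)\prod_iP(\theta_i\mid\ell_i). \tag{5.1}$$

So twins differ only by independent noise, and distinct labels of a player give distinct conditional distributions over the other players' labels.

**Lemma 5.1.** Consider plans that are constant on labels. Suppose there is no cycle of such plans in which, at each step, one label changes strategy and strictly raises its conditional expected payoff. Then there is no trap.

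PROOF. Fix $q^0$ and $\varepsilon$. Begin an $\varepsilon$-path by choosing best replies at sufficiently short intervals. Twins always have the same $Q_\theta(f)$, so their beliefs approach each other at rate $e^{-\tau}$. Call a strategy's shortfall from the best payoff its *regret*. Wait until twins' regrets are certain to differ by at most $\varepsilon/2$ from then on. Choose one representative per label, and let each label play a best reply for its representative.

Let $J$ be the number of plans, and $\delta=\varepsilon/(2J)$. Stage $k$ begins with every representative's regret at most $(k-1)\delta$. Hold the plan until one of these regrets reaches $k\delta$, and then move that label to a best reply. During the stage, the advantage of this reply rose to a positive value while moving monotonically toward its value at $Q(f)$. So the move is a strict improvement. There are at most $J$ stages, the last continues forever, and no signal's regret exceeds $\varepsilon$. □

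With a common partition, each strict improvement in Figure 1 takes one cell from miscoordination to coordination. So that game has no trap under public signals, although by Corollary 4.4 it has one under private signals.

**Theorem 5.2.** An information structure has no trap in any game with a common ranking if and only if at most one player is uncertain at each label profile in the support. If the condition fails, some game with a common ranking has a cyclic trap.

PROOF. Suppose the condition holds. Let $i(\ell)$ be the uncertain player at $\ell$, or player 1 if there is none. For plans constant on labels, put

$$\Psi(f)=\sum_\ell\bar P(\ell)\,u_{i(\ell)}(f(\ell)).$$

The owner of a label that occurs in several profiles is $i(\ell)$ at all of them, so her improvements raise $\Psi$. An improvement by any other label changes the outcome at just one profile, where it benefits everyone. It too raises $\Psi$, and Lemma 5.1 applies.

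Now suppose that players 1 and 2 are both uncertain at $\ell^*$. Choose $\ell',\ell''\ne\ell^*$ in the support, possibly equal, with $\ell'_1=\ell^*_1$ and $\ell''_2=\ell^*_2$.

Start with a game in which each player names one of her labels. On the support of $\bar P$, everyone receives

$$\varphi(\ell)=\log\frac{\bar P(\ell)}{\prod_i\bar P(\ell_i)},$$

and off the support everyone receives a large negative payoff. This is a logarithmic scoring rule of the kind used in peer prediction (Miller, Resnick and Zeckhauser 2005). If the others are truthful, a false report either risks the large penalty or loses the relative entropy between two distinct conditional distributions. So truthful reporting is strictly optimal. Perturb $\varphi$ slightly so that all its values are distinct.

Let $L=102$. Replace the strategy $\ell^*_1$ by copies indexed by the signs $x^{\rm o}=(x_1,x_3,\dots,x_{L-1})$. Replace $\ell^*_2$ by copies indexed by $x^{\rm e}=(x_2,x_4,\dots,x_L)$. With $x_0=-x_L$, put

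$$W_2=\sum_{k\text{ even}}x_kx_{k-1},\qquad W_i=\sum_{k\text{ odd}}x_kx_{k-1}\quad(i\ne2),$$

where $1\le k\le L$. Choose functions $g(x^{\rm o})$ and $h(x^{\rm e})$ such that the sums $g+h$ for distinct pairs differ by more than $2L$. To player $i$'s payoff add $\zeta$ times the following terms:

- $g+h+W_i$, when the named labels are $\ell^*$;
- $-g\,\bar P(\ell^*)/\bar P(\ell')$, when they are $\ell'$;
- $-h\,\bar P(\ell^*)/\bar P(\ell'')$, when they are $\ell''$.

For small $\zeta>0$ the game has a common ranking. Outcomes with different label profiles are ranked by $\varphi$, those at $\ell^*$ are ranked by $g+h$, and elsewhere payoffs are identical. Truthful reporting also remains better by a fixed margin, whichever copies are used. So for small $\varepsilon$, an $\varepsilon$-path that starts in the convex hull of $\{Q(f):f\text{ truthful}\}$ stays there and uses only truthful plans. On this hull, twins have equal beliefs.

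For player 1 at label $\ell^*_1$, the terms in $g$ cancel in expectation. For player 2 at $\ell^*_2$, the terms in $h$ cancel. Their choices among copies therefore depend only on $W_1$ and $W_2$. Let $y_k$ be the coefficient of $x_k$ in its owner $i$'s expected payoff at $q$, divided by $\zeta\bar P(\ell^*\mid\ell^*_i)$. Let $\bar x_k$ be the average of $x_k$ over the signals with label $\ell_i^*$, weighted by their conditional probabilities. By (5.1),

$$\dot y_k=\bar x_{k-1}-y_k .$$

For small $\varepsilon$, we have $\bar x_k=\operatorname{sgn}y_k$ whenever $|y_k|>1/100$. A suitable mixture of truthful plans gives a starting point with $y_1=\dots=y_L=-1/2$. Lemma 3.2, with $d=1$, shows that it yields a cyclic trap. □

With two players, neither can be uncertain if the condition holds. Otherwise the labels facing an uncertain label would all give the same conditional distribution, and would coincide. By (5.1), the condition thus says that the signals are independent within each cell of the common knowledge partition. A coin that both players see satisfies it. A coin that each misreads independently, with however small a positive probability, does not.

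This gives a reason, drawn from learning, for the weight that Lewis (1969) and Vanderschraaf place on common knowledge. Two agents who rank all outcomes alike are safe from traps when everything that correlates their signals is common knowledge. Under any other information structure, there is a game in which they agree about every outcome and can still deliberate forever.
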